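# The Qubit Cost of Equivariance in Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Fourier model (QFM) becomes invariant under a finite group $\mathcal S$ when it is averaged over transformed inputs. Randomized encoding performs this average on the original qubits, whereas deterministic twirling realizes it as an equivariant circuit with $\lceil\log_2|\mathcal S|\rceil$ ancillas. We study how far this count can be reduced, for circuits of arbitrary depth whose encoding Hamiltonians are linear in the input and whose register carries one fixed representation. For every $\delta>0$, we find groups of sign flips on $O_\delta(\log|\mathcal S|)$ variables for which $(1-\delta)\log_2|\mathcal S|$ qubits do not suffice. On that many qubits, no equivariant QFM approximates the average of the one-qubit model $\cos(x_1+\dots+x_m)$ better than the zero function does in the uniform norm. Allowing mixed states, channels and projective representations reduces the worst-case cost for sign-flip groups by a factor of exactly two, asymptotically. For the hyperoctahedral group on $m\ge5$ variables, universality costs $\log_2m+O(1)$ qubits, but for its subgroup with an even number of sign flips it costs exactly $m$. The rotation subgroup costs $m+O(\log m)$ qubits, and $m/2+O(\log m)$ with channels. Randomized encoding is universal on one qubit in every case. Our universality constructions do not control the depth.

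## I. Introduction

Geometric quantum machine learning builds the symmetries of a task into a quantum model. The usual construction chooses a representation of the symmetry group on the qubits and requires every component of the circuit to respect it [1–3]. For data re-uploading circuits [4,5], also called quantum Fourier models (QFMs), Wang, Lisser, Sreekumar and Toffano [6] proposed an alternative. Their *randomized encoding* draws a group element for each shot and runs an unconstrained circuit on the transformed input.

Table I of Ref. [6] compares the resources of these approaches. Deterministic twirling [3] adds $\lceil\log_2|\mathcal S|\rceil$ qubits, randomized encoding adds none, and the qubit count of general equivariant constructions is left as implementation dependent. All of these entries describe particular methods. They leave open whether a better equivariant circuit, possibly a much deeper one, could reproduce the averaged model on few qubits.

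Our first result rules this out in the worst case. We exhibit groups of sign flips for which the twirling count is asymptotically optimal at every depth, provided that the encoding Hamiltonians are linear in the input. The hard target is the average of a model with one qubit and one layer. The number of variables is only proportional to $\log|\mathcal S|$, so the bound is not caused by a large input.

We then allow mixed states and equivariant channels on a register with a fixed, possibly projective, representation. Every sign-flip group then admits a universal model on $\frac12\log_2|\mathcal S|+O(1)$ qubits. The same hard groups show that the factor $\frac12$ is optimal.

Finally, we consider the hyperoctahedral group $B_m$, the main example of Ref. [6]. Here twirling is far from optimal, since $\log_2m+O(1)$ qubits are necessary and sufficient for universality. Imposing less symmetry can nevertheless cost much more. For $m\ge5$, the index-two subgroup $D_m$ requires exactly $m$ qubits. With fewer than $m-1$ qubits, every $D_m$-equivariant QFM is $B_m$-invariant, which prevents it from solving a simple screened Poisson problem.

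The closest earlier result is classical. Maron et al. [7] showed that networks equivariant under the alternating group are invariant under all permutations unless they use tensors of order at least $(m-2)/2$. Our lower bounds also expose an unintended symmetry, but they apply to arbitrary representations and give sharp qubit counts. Ravanbakhsh [8] proved universality with a regular hidden layer, which is the classical counterpart of the twirling register. Castro-Silva, Dancy and Strelchuk [9] proved tradeoffs between size and entanglement for a different model, in which symmetries permute the wires and gates of a circuit. Tahmasebi and Weber [10] studied how many group elements an average requires. We know of no earlier lower bound that matches the ancilla count of twirling at unrestricted depth.

Several of our tools are borrowed. We use the decomposition into modes of asymmetry [11], the list-size argument of Zyablov and Pinsker [12], and the ancilla method for generating anticommutators [13]. Our counting of characters resembles the counting of states in the trellis of a linear code [14].

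Section II defines the models. Section III treats sign-flip groups, and Section IV treats the hyperoctahedral group and two of its subgroups. The appendices contain the longer proofs.

## II. Equivariance Framework

The group $B_m$ consists of the signed permutations of the coordinates of $\mathbb R^m$. Throughout, $\mathcal S$ is a subgroup of $B_m$, the matrix of $s\in\mathcal S$ is $V_s$, and $[m]=\{1,\dots,m\}$. An $n$-qubit QFM with observable $O$ has output

$$
f(x)=\langle0|U(x)^\dagger OU(x)|0\rangle,\qquad
U(x)=W^{(L+1)}e^{-iH^{(L)}(x)}W^{(L)}\cdots e^{-iH^{(1)}(x)}W^{(1)}. \tag{1}
$$

The trainable layers $W^{(l)}$ are unitary, and $|0\rangle$ is a fixed unit vector. The encoding Hamiltonians are linear in the input:

$$
H^{(l)}(x)=\sum_{j=1}^m x_jH^{(l)}_j .
$$

Some such restriction is needed, because arbitrary preprocessing could compute the target classically. In Ref. [6], the matrices $H^{(l)}_j$ within a layer commute. All our constructions satisfy this condition, while our lower bounds do not assume it.

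Randomized encoding estimates the average

$$
(\mathcal Af)(x)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}f(V_sx)
$$

of an unconstrained QFM. We compare it with the construction in Lemma 2 of Ref. [6].

**Definition 1** (Equivariant QFM). A QFM is $\mathcal S$-equivariant if there is a unitary representation $R$ of $\mathcal S$, possibly projective, such that

$$
R(s)H^{(l)}(x)R(s)^\dagger=H^{(l)}(V_sx)\quad\text{for all } s,l,x, \tag{2}
$$

and every $R(s)$ commutes with $|0\rangle\langle0|$, with $O$, and with every $W^{(l)}$.

In this case, we can rescale the operators so that $R(s)|0\rangle=|0\rangle$. This makes $R$ an ordinary representation.

**Definition 2** (Equivariant channel model). Keep the encoding layers and the observable of Definition 1. Replace $|0\rangle\langle0|$ by any state that commutes with $R$. Replace each $W^{(l)}$ by any channel that commutes with all the maps $\rho\mapsto R(s)\rho R(s)^\dagger$.

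The channels may use any number of ancillas internally. In particular, Definition 2 covers trainable layers that are stochastically twirled independently of one another. It does not provide a free classical register that stores one group element throughout the circuit. That register is the resource used by randomized encoding.

**Definition 3** (Qubit cost). The cost $n(\mathcal S)$ is the least $n$ such that every continuous $\mathcal S$-invariant function $F:[-\pi,\pi]^m\to[-1,1]$ is a uniform limit of outputs of equivariant $n$-qubit QFMs. The cost $n_{\rm ch}(\mathcal S)$ is defined in the same way for channel models. The depth, representation, encoding and observable may depend on the target and the accuracy.

The following baseline is a form of known results on twirling [3] and single-qubit universality [15].

**Proposition 4** (Twirling baseline). *The average of any $n$-qubit QFM is the output of an equivariant QFM with $n+\lceil\log_2|\mathcal S|\rceil$ qubits and the same number of layers. Averages of one-qubit QFMs approximate every target in Definition 3. Hence*

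$$
n_{\rm ch}(\mathcal S)\le n(\mathcal S)\le1+\lceil\log_2|\mathcal S|\rceil .
$$

The proof is in Appendix C.

## III. Sign-Flip Groups

A *sign-flip group* is a subgroup $G\le\{\pm1\}^m$ acting by $(V_sx)_j=s_jx_j$. Each set $T\subseteq[m]$ defines a character

$$
\chi_T(s)=\prod_{j\in T}s_j .
$$

We call a nonempty set $c$ a *relation* of $G$ if $\chi_c$ is trivial on $G$.

### A. Hidden sign symmetry

The *state space* of a QFM is its Hilbert space. The state space of a channel model is the space of operators, on which the group acts by conjugation. For a sign-flip group $G\le\mathcal S$, let $\Lambda$ be the set of characters of $G$ that occur in the state space. Then

$$
|\Lambda|\le2^n\ \text{ for a QFM},\qquad |\Lambda|\le4^n\ \text{ for a channel model}. \tag{3}
$$

The state starts with the trivial character, and each factor of $x_j$ multiplies its character by $\chi_{\{j\}}$. To detect a relation, the circuit must follow these steps at least halfway around it. Missing characters can block every such path.

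**Lemma 5** (Hidden sign symmetry). *Consider an $\mathcal S$-equivariant QFM or channel model and a sign-flip group $G\le\mathcal S$. Let $Q\subseteq[m]$ and $r\ge1$ satisfy two conditions:*

1. *$\chi_T\notin\Lambda$ for every $T\subseteq Q$ with $|T|=r$.*
2. *$Q$ contains no relation of $G$ with at most $2r-2$ elements.*

*Then, on inputs supported in $Q$, the output is even in each coordinate.*

The proof is in Appendix A. Since only $\Lambda$ enters, additional qubits on which the group acts trivially cannot remove the obstruction.

### B. Optimality of twirling

Our target is the average of

$$
f_\star(x)=\cos(x_1+\dots+x_m).
$$

One qubit produces $f_\star$ by preparing $|+\rangle$, applying $R_Z(x_1+\dots+x_m)$, and measuring $X$.

**Proposition 6** (Character count). *Let $\mathcal S$ be a sign-flip group of order $2^k$, with $m\ge k+2$, and let $1\le r\le k+2$. Suppose each character equals $\chi_T$ for at most $b$ sets $T$ of size $r$. Let $\beta$ be the fraction of the $(k+2)$-subsets of $[m]$ that contain a relation with at most $2r-2$ elements.*

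*There is an invariant distribution $\mu$ on $\{0,\pm\pi/2\}^m$, with $\mathcal Af_\star=\pm1$ on its support, such that every equivariant QFM or channel model satisfies*

$$
\mathbb E_\mu\big[(f-\mathcal Af_\star)^2\big]\ \ge\ 1-\beta-b\,|\Lambda|\,\frac{\binom{k+2}{r}}{\binom mr}. \tag{4}
$$

*If the right-hand side is positive, then $|f-\mathcal Af_\star|\ge1$ at some input in the support.*

Applying this bound to a random group gives our first main result.

**Theorem 7** (Worst-case optimality of twirling). *For every $\delta\in(0,1)$, there is a constant $C$ with the following property. For all sufficiently large $k$, there are a sign-flip group $\mathcal S$ of order $2^k$ on $m\le Ck$ variables and a distribution $\mu$ as in Proposition 6 such that*

$$
\max_{x\in[-\pi,\pi]^m}|f(x)-(\mathcal Af_\star)(x)|\ge1,\qquad
\mathbb E_\mu\big[(f-\mathcal Af_\star)^2\big]\ge1-\delta
$$

*whenever $f$ is the output of either*

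*(a) an equivariant QFM on at most $(1-\delta)k$ qubits, or*

*(b) an equivariant channel model on at most $(1-\delta)k/2$ qubits.*

*The depth and the norm of the observable are arbitrary.*

Both statements are proved in Appendix B. The zero function has uniform error $1$, so these circuits do no better than it. By Proposition 4, twirling represents the same target exactly with $k+1$ qubits and one layer. Randomized encoding uses one qubit, and on the support of $\mu$ a single shot returns the exact value.

There are also explicit examples if more variables are allowed. Let the relations be the nonzero words of the binary BCH code of length $m=2^a-1$ and designed distance $2a+1$, whose redundancy is $k\le a^2$ [16]. For large $a$, Proposition 6 applies with $r=a$, $b=1$ and $\beta=0$. Uniform error below $1$ then requires

$$
n\ge a\log_2\frac{m}{k+2}\ge(1-o(1))\,k
$$

qubits in an equivariant QFM.

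### C. Halving the cost with mixed states

The gap between the two parts of Theorem 7 comes from Eq. (3). It is attained because the Pauli operators on $q$ qubits carry $4^q$ different characters, as in superdense coding.

**Theorem 8** (Mixed-state construction). *Every sign-flip group of order $2^k$ satisfies*

$$
n_{\rm ch}(\mathcal S)\le\lceil k/2\rceil+2 .
$$

*The construction uses $\lceil k/2\rceil$ maximally mixed qubits, two pure qubits, unitary layers and a single Pauli observable.*

The proof is in Appendix D. Together with Proposition 4 and Theorem 7, this determines both worst-case costs. As $k\to\infty$,

$$
\max_{|\mathcal S|=2^k}n(\mathcal S)=(1+o(1))\,k,\qquad
\max_{|\mathcal S|=2^k}n_{\rm ch}(\mathcal S)=\big(\tfrac12+o(1)\big)k ,
$$

where the maxima run over all sign-flip groups of that order.

Theorem 7 uses the assumption, made in Ref. [6], that all layers share one representation. We do not claim it for architectures that change the representation between layers. The channel lower bound in the next section covers those architectures as well.

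## IV. Hyperoctahedral Groups

We now consider $B_m$ and two subgroups of index two. The group $D_m$ consists of the signed permutations with an even number of minus signs. The rotation group $B_m^+$ consists of those with determinant $1$. Both contain the group $N_m$ of even sign flips, and both induce every permutation of the coordinate axes.

### A. Qubit thresholds

**Proposition 9** (Forced hyperoctahedral invariance). *Let $m\ge5$ and $\mathcal S\in\{D_m,B_m^+\}$. The output of an $\mathcal S$-equivariant model is $B_m$-invariant in each of the following cases:*

*(a) It is a QFM in which some character of $N_m$ does not occur. This always holds if $n\le m-2$.*

*(b) It is a channel model with $4^n<2^{m-1}/(m+1)$. This remains true if the equivariant channels connect $n$-qubit registers with different representations.*

*Proof.* The only relation of $N_m$ is $[m]$. Its $2^{m-1}$ characters are the $\chi_T$ with $|T|\le m/2$, where complementary sets give the same character. If $s$ has underlying permutation $\sigma$, it maps the subspace with character $\chi_T$ onto the subspace with character $\chi_{\sigma T}$. Thus, if one set of size $r$ has a missing character, all sets of size $r$ do.

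In case (a), this happens for some $1\le r\le m/2$. In case (b), take $r=\lfloor m/2\rfloor$. Sets of this size give at least $\frac12\binom mr\ge2^{m-1}/(m+1)$ distinct characters, so none of them occurs in any register.

Lemma 5 with $Q=[m]$ now shows that the output is even in each coordinate. For changing representations, we use the last paragraph of Appendix A. The sign flips together with $\mathcal S$ generate $B_m$. ∎

The next theorem supplies matching constructions.

**Theorem 10** (Hyperoctahedral thresholds). *For $m\ge5$,*

$$
\log_2(m+1)\le n(B_m)\le\lceil\log_2m\rceil+2,
$$

$$
n(D_m)=m,
$$

$$
m\le n(B_m^+)\le m+\log_2m+4,
$$

$$
\tfrac12\big(m-1-\log_2(m+1)\big)\le n_{\rm ch}(B_m^+)\le\tfrac m2+\log_2m+4 .
$$

The proof is in Appendix E. Table I collects the results.

| Group | Twirling bound | $n(\mathcal S)$ | $n_{\rm ch}(\mathcal S)$ | Randomized encoding |
|---|---|---|---|---|
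| Worst sign-flip group of order $2^k$ | $k+1$ | $(1+o(1))k$ | $(\frac12+o(1))k$ | $1$ |
| $B_m$ | $\Theta(m\log m)$ | $\log_2m+O(1)$ | $\Theta(\log m)$ | $1$ |
| $D_m$ | $\Theta(m\log m)$ | $m$ | between $\frac m2-O(\log m)$ and $m$ | $1$ |
| $B_m^+$ | $\Theta(m\log m)$ | $m+O(\log m)$ | $\frac m2+O(\log m)$ | $1$ |

**Table I.** Qubits needed for universality at unrestricted depth, with encoding Hamiltonians linear in the input. The last three rows assume $m\ge5$.

### B. Consequence for solving PDEs

The separation for $D_m$ already appears in shallow circuits. Apply $R_Y(x_1)$ to one qubit in the state $|0\rangle$, then apply $R_Z(x_2+\dots+x_m-(m-1)\pi/2)$, and measure $X$. The output is

$$
g(x)=\sin x_1\ \mathrm{Re}\prod_{j=2}^m(\sin x_j-i\cos x_j).
$$

Averaging over $N_m$ retains only the terms in which the number of sine factors is $0$ or $m$. Every term contains $\sin x_1$, and the surviving term is symmetric under permutations. The $D_m$ average is therefore

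$$
(\mathcal Ag)(x)=\prod_{j=1}^m\sin x_j . \tag{5}
$$

An equivariant QFM produces the same function on $m$ qubits by applying $\bigotimes_jR_Y(x_j)$ and measuring $X^{\otimes m}$. Here sign flips are represented by $Z$ gates and permutations by qubit permutations. Proposition 9 shows that no equivariant QFM saves more than one qubit over this circuit.

Reference [6] tests its models on a screened Poisson equation. Consider the $D_m$-invariant instance

$$
(-\nabla^2+\lambda)u=\prod_{j=1}^m\sin(\pi x_j)\quad\text{on }(-1,1)^m,
$$

with $\lambda>0$ and zero boundary values. Its solution is $u_\star=(m\pi^2+\lambda)^{-1}\prod_j\sin(\pi x_j)$.

**Corollary 11** (Screened Poisson separation). *Let $m\ge5$. Randomized encoding over $D_m$ represents $u_\star$ exactly with one qubit and two encoding layers. Every $D_m$-equivariant QFM with at most $m-2$ qubits has relative $L^2$ error at least $1$. This remains true if its output is multiplied by the boundary factor $\prod_j\cos(\pi x_j/2)$.*

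*Proof.* For the first claim, rescale the input and the observable in Eq. (5). For the second, Proposition 9 makes the prediction $u$ even in $x_1$, with or without the boundary factor. Since $u_\star$ is odd in $x_1$, we have $\|u-u_\star\|_2^2=\|u\|_2^2+\|u_\star\|_2^2$. ∎

This corollary concerns exact expectation values. It makes no claim about shot counts or training.

## V. Conclusion

For encoding Hamiltonians linear in the input, randomized encoding saves qubits that no equivariant construction can recover through additional depth. The ancilla count of twirling is asymptotically optimal for some sign-flip groups. With a fixed representation, mixed states and channels reduce the worst case over these groups by exactly a factor of two. The hyperoctahedral examples show that the cost is not governed by the order of the group, since it rises from $\log_2m+O(1)$ to $m$ on passing to a subgroup of index two.

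Our universality constructions use product formulas and polynomial approximation, and we have not bounded their depth. We also leave open the leading constant of $n_{\rm ch}(D_m)$, and whether channels achieve roughly $\frac12\log_2|\mathcal S|$ qubits for every finite group.

## Appendix A: Hidden sign symmetry

*Proof of Lemma 5.* The group $G$ is abelian and acts linearly on the state space $\mathcal H$. Hence $\mathcal H=\bigoplus_\chi\mathcal H_\chi$, where $G$ acts on $\mathcal H_\chi$ by the character $\chi$. The initial state has the trivial character, and the trainable layers preserve every $\mathcal H_\chi$.

An encoding layer acts as $\exp(\sum_jx_jA_j)$, where $A_j=-iH_j$ for a QFM and $A_j=-i[H_j,\cdot\,]$ for a channel model. Equation (2) gives $R(s)H_jR(s)^\dagger=s_jH_j$ for $s\in G$. Therefore

$$
A_j\mathcal H_{\chi_T}\subseteq\mathcal H_{\chi_{T\triangle\{j\}}}, \tag{A1}
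$$

where $\triangle$ denotes the symmetric difference.

By condition 2, distinct subsets of $Q$ with fewer than $r$ elements have distinct characters. We may thus form the direct sum

$$
\mathcal H'=\bigoplus_{T\subseteq Q,\ |T|<r}\mathcal H_{\chi_T}.
$$

For $j\in Q$, the map $A_j$ sends the summand indexed by $T$ into the summand indexed by $T\triangle\{j\}$, unless that set has $r$ elements. In that case, the image is zero by condition 1. On inputs supported in $Q$, the state therefore remains in $\mathcal H'$.

Fix $i\in Q$. Let $\Theta_i$ act on $\mathcal H'$ as $-1$ on the summands with $i\in T$ and as $+1$ on the others. It fixes the initial state and commutes with the trainable layers. By Eq. (A1), it anticommutes with $A_i$ and commutes with $A_j$ for $j\in Q\setminus\{i\}$. Replacing $x_i$ by $-x_i$ consequently applies $\Theta_i$ to the final state $v=\sum_Tv_T$.

The observable commutes with $R$. The output is thus $\sum_T\langle v_T|O|v_T\rangle$ for a QFM and $\operatorname{Tr}(Ov_\emptyset)$ for a channel model. Neither expression changes under $\Theta_i$. ∎

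The same proof applies when the channels connect registers with different representations, provided that $\Lambda$ denotes the union of their character sets. We define $\mathcal H'$ and $\Theta_i$ on each register. Equivariant channels preserve characters, so they intertwine these operators.

## Appendix B: Lower bound for sign-flip groups

### 1. Character count

*Proof of Proposition 6.* Choose a uniformly random set $Q\subseteq[m]$ with $k+2$ elements. The map $T\mapsto\chi_T$ on subsets of $Q$ is linear over $\mathbb F_2$, and its image has dimension at most $k$. Its kernel has dimension at least two, so it contains a nonempty set of even size. Fix one such relation $c=c(Q)$ for each $Q$.

Set $x_j=\epsilon_j\pi/2$ for $j\in c$, with independent uniform signs $\epsilon_j$, and set $x_j=0$ elsewhere. This defines $\mu$, which is invariant under all sign flips.

For $s\in\mathcal S$, let $\nu$ be the number of $j\in c$ with $s_j\epsilon_j=-1$. Since $c$ is a relation, $(-1)^\nu=\prod_{j\in c}\epsilon_j$. Hence

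$$
f_\star(V_sx)=\cos\!\Big(\frac\pi2(|c|-2\nu)\Big)=(-1)^{|c|/2}\prod_{j\in c}\epsilon_j .
$$

This value does not depend on $s$, so it equals $(\mathcal Af_\star)(x)$. Conditional on $Q$, it is a uniform sign.

At most $b|\Lambda|$ sets of size $r$ have a character in $\Lambda$. Each lies in $Q$ with probability $\binom{k+2}r/\binom mr$. By the union bound, $Q$ satisfies both conditions of Lemma 5 with probability at least the right-hand side of Eq. (4).

For such a $Q$, the output takes one value $y$ on all sign patterns $\epsilon$. Its conditional mean squared error is $1+y^2\ge1$, and one of $|y-1|$ and $|y+1|$ is at least $1$. Both claims follow. ∎

### 2. A random group

*Proof of Theorem 7.* Let $h_2$ be the binary entropy, and fix $\alpha\in(0,1/4)$ with $h_2(\alpha)<\delta$. Put

$$
r=\lceil\alpha k\rceil,\qquad\eta=\lceil2\sqrt k\rceil,
$$

and let $m$ be the largest integer with $\binom mr\le2^{k-\eta}$.

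Since $\binom{k+3}r=2^{(h_2(\alpha)+o(1))k}$, we have $m\ge k+3\ge2r$ for large $k$. The maximality of $m$ gives

$$
\binom mr=\frac{m+1-r}{m+1}\binom{m+1}r>2^{k-\eta-1}. \tag{B1}
$$

Moreover, $(m/r)^r\le\binom mr\le2^k$, so $m\le2^{1/\alpha}k$. We take $C=2^{1/\alpha}$.

Draw $g_1,\dots,g_m$ independently and uniformly from $\mathbb F_2^k$, and define

$$
\mathcal S=\Big\{\big((-1)^{a\cdot g_1},\dots,(-1)^{a\cdot g_m}\big):a\in\mathbb F_2^k\Big\}.
$$

Write $g_T=\sum_{j\in T}g_j$. Then $\chi_T=\chi_{T'}$ exactly when $g_T=g_{T'}$. We check three properties.

*The order of the group.* The vectors $g_j$ fail to span $\mathbb F_2^k$ with probability at most $2^{k-m}\le1/8$. If they span, then $|\mathcal S|=2^k$.

*The parameter $b$.* We follow the argument of Ref. [12]. Suppose more than $2^\eta$ sets of size $r$ have the same sum $g_T$. Then $\eta$ of them have linearly independent indicator vectors. For any fixed sets with independent indicator vectors, the sums are independent and uniform. The probability of this event is therefore at most

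$$
2^k\left(\binom mr2^{-k}\right)^{\eta}\le2^{k-\eta^2}\le2^{-3k}.
$$

Outside this event, we may take $b=2^\eta$.

*The parameter $\beta$.* A fixed nonempty set is a relation with probability $2^{-k}$. Thus

$$
\mathbb E[\beta]\le2^{-k}\sum_{i\le2r}\binom{k+2}i=2^{(h_2(2\alpha)-1+o(1))k}\longrightarrow0 .
$$

By Markov's inequality, $\beta\le\delta/2$ with probability tending to one.

For large $k$, some choice of the $g_j$ has all three properties. In both cases of the theorem, Eq. (3) gives $|\Lambda|\le2^{(1-\delta)k}$. Using Eq. (B1), we obtain

$$
b\,|\Lambda|\,\frac{\binom{k+2}r}{\binom mr}\le2^{2\eta+1}\,2^{(h_2(\alpha)-\delta+o(1))k}\longrightarrow0 .
$$

The right-hand side of Eq. (4) is therefore at least $1-\delta$ for large $k$. ∎

## Appendix C: Universality criteria

Let a space $\mathcal K$ carry a possibly projective unitary representation $R$. Fix a finite family of Hermitian matrix functions $H(x)$ that are linear in $x$ and satisfy Eq. (2). We call them the *generators*. A constant operator is *invariant* if it commutes with $R$.

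Let $\mathcal J$ be the smallest real vector space of matrix polynomials that contains the generators and the invariant Hermitian operators and is closed under $\{A,B\}=AB+BA$. It contains the powers of its elements. It also contains $BAB$ whenever $A,B\in\mathcal J$, because

$$
2BAB=\{B,\{B,A\}\}-\{B^2,A\}. \tag{C1}
$$

### 1. One ancilla qubit

**Lemma 12.** *Let $\Pi\ne0$ be an invariant projector. Suppose the real polynomials $p$ with $p\Pi\in\mathcal J$ separate the $\mathcal S$-orbits. Then equivariant circuits on $\mathcal K\otimes\mathbb C^2$ approximate every target in Definition 3. They use unitary trainable layers, encoding layers $e^{-itH(x)\otimes Z}$ with $t\in\mathbb R$, the observable $I\otimes Z$, and the initial state*

$$
\frac{\Pi}{\operatorname{Tr}\Pi}\otimes|0\rangle\langle0| .
$$

*If $\Pi$ has rank one, these circuits are QFMs.*

*Proof.* Let $\mathcal S$ act trivially on the added qubit. Finite products of invariant unitaries and the stated encoding layers form a group of matrix functions on $[-\pi,\pi]^m$. Let $\mathcal G$ be its closure in the uniform norm. Let $\mathfrak g$ be the set of continuous Hermitian matrix functions $A$ such that $e^{-itA}\in\mathcal G$ for all real $t$.

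For $t>0$, the product formulas

$$
\big(e^{-itA/N}e^{-itB/N}\big)^N\to e^{-it(A+B)},
$$

$$
\big(e^{-i\tau A}e^{-i\tau B}e^{i\tau A}e^{i\tau B}\big)^N\to e^{-t[A,B]},\qquad\tau=\sqrt{t/N},
$$

converge uniformly, since $A$ and $B$ are bounded on the cube. Hence $\mathfrak g$ is a real vector space closed under $i[\cdot,\cdot]$.

Consider the set of $A$ for which $A\otimes Z\in\mathfrak g$. Conjugation by unitaries on the added qubit shows that $A\otimes X$ and $A\otimes Y$ then lie in $\mathfrak g$ too. This set contains the generators and the invariant Hermitian operators. It is closed under anticommutators because

$$
i[A\otimes X,B\otimes Y]=-\{A,B\}\otimes Z .
$$

It therefore contains $\mathcal J$.

The polynomials $p$ with $p\Pi\in\mathcal J$ form an algebra containing the constants, since $\{p\Pi,q\Pi\}=2pq\Pi$. They are invariant, because every element of $\mathcal J$ satisfies Eq. (2). By the Stone–Weierstrass theorem on the orbit space, they approximate $\arccos F$ uniformly.

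For each such $p$, the function $e^{-ip(x)\Pi\otimes Y/2}$ lies in $\mathcal G$ and gives the output $\cos p(x)$. These outputs approximate $F$. ∎

### 2. Products of generators

**Lemma 13.** *Let $\iota:\mathcal M\to\mathcal K$ be an isometry that intertwines two possibly projective representations. Let $\mathfrak A$ be the complex algebra generated by the generators and the invariant operators on $\mathcal K$. Suppose the polynomials $p$ with*

$$
p\,I_{\mathcal M}\in\iota^\dagger\mathfrak A\iota
$$

*separate the orbits. Then Lemma 12 applies on $\mathcal M\oplus\mathcal K$, with $\Pi$ the projector onto $\mathcal M$ and with the generators extended by zero.*

*Proof.* For a matrix polynomial $v(x):\mathcal M\to\mathcal K$, write $[v]=v+v^\dagger$ for the corresponding operator on $\mathcal M\oplus\mathcal K$. For each $z\in\mathbb C$, the operator $[z\iota]$ is invariant and Hermitian, so it lies in $\mathcal J$.

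If $A$ is a generator or an invariant Hermitian operator supported on $\mathcal K$, then $\{A,[v]\}=[Av]$. Every element of $\mathfrak A$ is a complex linear combination of products of such operators. Hence $[A\iota]\in\mathcal J$ for all $A\in\mathfrak A$.

If $\iota^\dagger A\iota=pI$, then Eq. (C1) gives

$$
\Pi\,\{[A\iota],[\iota]\}\,\Pi=2(\mathrm{Re}\,p)\,\Pi\in\mathcal J .
$$

Replacing $A$ by $-iA$ gives the imaginary part. ∎

The set $\iota^\dagger\mathfrak A\iota$ is itself an algebra, since $\iota\iota^\dagger$ is invariant. It contains every invariant operator on $\mathcal M$.

### 3. The twirling baseline

*Proof of Proposition 4.* Add a register with basis $\{|t\rangle:t\in\mathcal S\}$ in uniform superposition. Let $R(s)|t\rangle=|st\rangle$, with trivial action on the original qubits. Replace each encoding Hamiltonian by

$$
\sum_{t\in\mathcal S}|t\rangle\langle t|\otimes H^{(l)}(V_t^{-1}x).
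$$

Keep the trainable layers and the observable on the original qubits. This QFM is equivariant and outputs $\mathcal Af$. Unused invariant basis states pad the added register to a power of two.

Next, apply Lemma 12 to the trivial group, with $\mathcal K=\mathbb C$ and generators $x_1,\dots,x_m$. It shows that one-qubit QFMs approximate every continuous $F$ with values in $[-1,1]$. If $F$ is invariant, averaging does not increase the uniform error. ∎

## Appendix D: Mixed-state construction

*Proof of Theorem 8.* Put $q=\lceil k/2\rceil$. Index the Hermitian Pauli operators on $q$ qubits by $a\in\mathbb F_2^{2q}$, so that

$$
P_aP_bP_a^\dagger=(-1)^{\langle a,b\rangle}P_b
$$

for the standard nondegenerate symplectic form.

Choose an injective homomorphism $a:\mathcal S\to\mathbb F_2^{2q}$ and set $R(s)=P_{a(s)}$. This is a projective representation. By nondegeneracy, for each $j$ there is $b_j$ with $s_j=(-1)^{\langle a(s),b_j\rangle}$ for all $s\in\mathcal S$. The $m$ generators $x_jP_{b_j}$ then satisfy Eq. (2).

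Apply Lemma 13 with $\mathcal M=\mathcal K=(\mathbb C^2)^{\otimes q}$ and $\iota=I$. Squaring a generator gives $x_j^2I$. For a relation $c$, the product of the $P_{b_j}$ over $j\in c$ is an invariant unitary. Multiplying the corresponding product of generators by its inverse gives $\big(\prod_{j\in c}x_j\big)I$.

These polynomials separate the orbits. Indeed, suppose they agree at $x$ and $x'$. The two inputs have the same support $Q$, and $x'_j=\epsilon_jx_j$ for some $\epsilon\in\{\pm1\}^Q$. Moreover, $\prod_{j\in c}\epsilon_j=1$ for every relation $c\subseteq Q$. These relations, together with the empty set, form the annihilator of the restriction of $\mathcal S$ to $Q$. By duality over $\mathbb F_2$, the vector $\epsilon$ is the restriction of an element of $\mathcal S$.

The space $(\mathcal M\oplus\mathcal K)\otimes\mathbb C^2$ consists of $q+2$ qubits. Its initial state is maximally mixed on $q$ of them and pure on the other two. ∎

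## Appendix E: Hyperoctahedral thresholds

This appendix proves Theorem 10. We use the standard fact that the power sums

$$
p_a(x)=\sum_jx_j^{2a},\qquad1\le a\le m,
$$

separate the $B_m$-orbits.

### 1. The group $B_m$

Consider the characters of the subgroup $\{\pm1\}^m$. The trivial character occurs in the state space. If one $\chi_{\{j\}}$ occurs, permutation symmetry forces all $m$ of them to occur. If none occurs, Eq. (A1) shows that the encoding layers do not change the state, so the output is constant. Universality thus requires $2^n\ge m+1$ for QFMs and $4^n\ge m+1$ for channel models.

For the upper bound, let $\mathcal P$ have basis $|e\rangle$ indexed by $e\in\{\pm e_1,\dots,\pm e_m\}$. Define

$$
R_{\mathcal P}(s)|e\rangle=|V_se\rangle,\qquad H_{\mathcal P}(x)|e\rangle=(e\cdot x)|e\rangle .
$$

Equation (2) holds, and the uniform superposition $|u\rangle$ is invariant. With $\Pi=|u\rangle\langle u|$,

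$$
\Pi H_{\mathcal P}(x)^{2a}\Pi=\frac{p_a(x)}m\,\Pi\in\mathcal J .
$$

Lemma 12 gives universality in dimension $4m$. Padding with invariant basis states gives $\lceil\log_2m\rceil+2$ qubits.

### 2. Lower bounds for $D_m$ and $B_m^+$

Define

$$
\Delta(x)=\det\big(x_j^{2a-1}\big)_{a,j\in[m]}=\prod_jx_j\prod_{i<j}(x_j^2-x_i^2).
$$

It satisfies $\Delta(V_sx)=\det(V_s)\Delta(x)$. Let $\psi(x)=\prod_jx_j$ for $D_m$ and $\psi=\Delta$ for $B_m^+$. Choose $\kappa>0$ so that

$$
F(x)=\kappa\big(\psi(x)+\sin(2\pi\|x\|^2)\big)
$$

takes values in $[-1,1]$ on the cube. This target is $\mathcal S$-invariant and is not even in $x_1$. Proposition 9(b) therefore gives the stated lower bound on $n_{\rm ch}$ for both groups.

Suppose an equivariant QFM with at most $m-1$ qubits approximates $F$ closely enough that its output is not even in $x_1$. By Proposition 9(a), all $2^{m-1}$ characters of $N_m$ occur. Each must then occur exactly once.

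On the line $x=te_1$, Eq. (A1) confines the state to the two one-dimensional spaces with characters $\chi_\emptyset$ and $\chi_{\{1\}}$. The observable acts on them by scalars $o_0$ and $o_1$, and $f(0)=o_0$. Hence

$$
f(te_1)-f(0)=(o_1-o_0)\,w(t)
$$

for some probability $w(t)$. This difference cannot take both signs.

However, $F(te_1)$ equals $0$, $\kappa$ and $-\kappa$ at $t=0$, $1/2$ and $\sqrt3/2$, respectively. The uniform error is thus at least $\kappa/2$. This proves $n(D_m)\ge m$ and $n(B_m^+)\ge m$.

### 3. Upper bound for $D_m$

Let $\mathcal K$ have basis $|T\rangle$ indexed by the subsets of $[m]$, with each set identified with its complement. Its dimension is $2^{m-1}$. An even sign flip $\epsilon$ multiplies $|T\rangle$ by $\chi_T(\epsilon)$, and a permutation $\sigma$ sends it to $|\sigma T\rangle$. Define

$$
H(x)=\sum_jx_jH_j,\qquad H_j|T\rangle=|T\triangle\{j\}\rangle .
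$$

The $H_j$ are commuting Hermitian matrices, and Eq. (2) holds.

Let $\Pi_a$ project onto the classes with $\min(|T|,m-|T|)=a$. These projectors are invariant. We apply Lemma 12 with the rank-one projector $\Pi_0$.

Since $m\ge5$, distinct pairs represent distinct classes. In the basis $|\{1\}\rangle,\dots,|\{m\}\rangle$, direct multiplication gives

$$
\Pi_1H\Pi_0H\Pi_1=xx^{\mathsf T},\qquad
\Pi_1H\Pi_2H\Pi_1=xx^{\mathsf T}+\operatorname{diag}\big(p_1-2x_j^2\big).
$$

By Eq. (C1), their difference $M=\operatorname{diag}(p_1-2x_j^2)$ lies in $\mathcal J$. So do $\Pi_0H^2\Pi_0=p_1\Pi_0$ and, for $a\ge1$,

$$
\Pi_0HM^aH\Pi_0=\sum_jx_j^2\,(p_1-2x_j^2)^a\ \Pi_0 .
$$

The scalar on the right equals $(-2)^ap_{a+1}$ plus a polynomial in $p_1,\dots,p_a$. By induction, $p_a\Pi_0\in\mathcal J$ for every $a$.

We also have $\Pi_0H^m\Pi_0\in\mathcal J$. A sequence of $m$ indices returns $|\emptyset\rangle$ to itself exactly when every index occurs an even number of times, or every index occurs once. Consequently,

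$$
\Pi_0H^m\Pi_0=\Big(m!\prod_jx_j+P(x)\Big)\Pi_0
$$

for a $B_m$-invariant polynomial $P$.

These polynomials determine the $B_m$-orbit of $x$ and the product $\prod_jx_j$. If the product is nonzero, its sign distinguishes the two $D_m$-orbits inside that orbit. If it is zero, a single sign flip fixes $x$, and there is only one $D_m$-orbit. Lemma 12 now gives universality on $(m-1)+1=m$ qubits.

### 4. Upper bounds for $B_m^+$

Let $\mathcal M$ consist of $\lceil m/2\rceil$ qubits. Choose Hermitian operators $\gamma_1,\dots,\gamma_m$ on $\mathcal M$ with $\{\gamma_i,\gamma_j\}=2\delta_{ij}I$, and write $\gamma(v)=\sum_jv_j\gamma_j$. The spin representation gives a projective representation $R_{\mathcal M}$ of $B_m^+$ such that

$$
R_{\mathcal M}(s)\,\gamma(v)\,R_{\mathcal M}(s)^\dagger=\gamma(V_sv).
$$

Set $\mathcal K=\mathcal M\otimes\mathcal P$, with generator $H=I\otimes H_{\mathcal P}$ and isometry $\iota=I\otimes|u\rangle$. The operator

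$$
\Gamma=\sum_e\gamma(e)\otimes|e\rangle\langle e|
$$

is invariant. With $v_a=(x_1^{2a-1},\dots,x_m^{2a-1})$, we have

$$
\iota^\dagger H^{2a}\iota=\frac{p_a}m\,I,\qquad
\iota^\dagger\Gamma H^{2a-1}\iota=\frac{\gamma(v_a)}m .
$$

The algebra $\iota^\dagger\mathfrak A\iota$ therefore contains

$$
\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,\gamma(v_{\sigma(1)})\cdots\gamma(v_{\sigma(m)})
=m!\,\Delta(x)\,\gamma_1\cdots\gamma_m .
$$

This identity holds because the left side is alternating and multilinear in the $v_a$. The unitary $\gamma_1\cdots\gamma_m$ is invariant, since $\det V_s=1$. Multiplying by its inverse shows that the algebra contains $\Delta(x)I$.

The power sums and $\Delta$ separate the $B_m^+$-orbits. If $\Delta(x)\ne0$, its sign distinguishes the two orbits inside the $B_m$-orbit of $x$. If $\Delta(x)=0$, a reflection in $B_m$ fixes $x$, and there is only one orbit.

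Lemma 13 gives universality on $\mathcal M\otimes\mathbb C^{2m+1}\otimes\mathbb C^2$. After padding the middle factor to a power of two, the number of qubits is at most

$$
\lceil m/2\rceil+\log_2m+3\le\frac m2+\log_2m+4 .
$$

This proves the bound on $n_{\rm ch}(B_m^+)$.

Finally, add a copy of $\mathcal M$ that carries the complex conjugate representation, and purify the maximally mixed state. The maximally entangled vector is invariant, so the result is an equivariant QFM. It uses at most

$$
2\lceil m/2\rceil+\log_2m+3\le m+\log_2m+4
$$

qubits. ∎

## References

[1] M. Larocca, F. Sauvage, F. M. Sbahi, G. Verdon, P. J. Coles, and M. Cerezo, *Group-invariant quantum machine learning*, PRX Quantum **3**, 030341 (2022).

[2] J. J. Meyer et al., *Exploiting symmetry in variational quantum machine learning*, PRX Quantum **4**, 010328 (2023).

[3] Q. T. Nguyen et al., *Theory for equivariant quantum neural networks*, PRX Quantum **5**, 020328 (2024).

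[4] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, *Data re-uploading for a universal quantum classifier*, Quantum **4**, 226 (2020).

[5] M. Schuld, R. Sweke, and J. J. Meyer, *Effect of data encoding on the expressive power of variational quantum-machine-learning models*, Phys. Rev. A **103**, 032430 (2021).

[6] L. Wang, A. Lisser, S. Sreekumar, and Z. Toffano, *Fourier symmetrization for geometric quantum machine learning*, arXiv:2610.01874 (2026).

[7] H. Maron, E. Fetaya, N. Segol, and Y. Lipman, *On the universality of invariant networks*, ICML (2019), arXiv:1901.09342.

[8] S. Ravanbakhsh, *Universal equivariant multilayer perceptrons*, ICML (2020), arXiv:2002.02912.

[9] D. Castro-Silva, R. Dancy, and S. Strelchuk, *Entanglement lower bounds for symmetric quantum circuits*, arXiv:2611.22621 (2026).

[10] B. Tahmasebi and M. Weber, *Achieving approximate symmetry is exponentially easier than exact symmetry*, arXiv:2512.11855 (2025).

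[11] I. Marvian and R. W. Spekkens, *Modes of asymmetry: The application of harmonic analysis to symmetric quantum dynamics and quantum reference frames*, Phys. Rev. A **90**, 062110 (2014).

[12] V. V. Zyablov and M. S. Pinsker, *List concatenated decoding*, Probl. Peredachi Inf. **17**(4), 29 (1981).

[13] A. M. Childs and N. Wiebe, *Product formulas for exponentials of commutators*, J. Math. Phys. **54**, 062202 (2013).

[14] J. K. Wolf, *Efficient maximum likelihood decoding of linear block codes using a trellis*, IEEE Trans. Inf. Theory **24**, 76 (1978).

[15] A. Pérez-Salinas, D. López-Núñez, A. García-Sáez, P. Forn-Díaz, and J. I. Latorre, *One qubit as a universal approximant*, Phys. Rev. A **104**, 012405 (2021).

[16] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977), Chap. 9.
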